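# Swap Regret under Alternating Play: The Minimax Rate and Applications to Two-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online decision problems with $m$ options in which the agent and the environment move in turns. Each loss vector is therefore charged twice, once before the agent has seen it and once afterwards. In this model, external regret can be bounded independently of the horizon $T$. We determine the minimax *swap* regret: for every $m\ge3$ and all sufficiently large $T$, it equals $m^{3/2}\sqrt{\log T/\log\log T}$ up to absolute constants. We also prove the bound $O(m^{5/2}\sqrt{\log T})$ for every horizon. Our algorithm corrects the stationary distribution of a Markov chain in such a way that a potential function never increases. The lower bound rests on an environment that postpones the second charge of a loss until the agent can no longer profit from it.

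## 1. Introduction

Swap regret is one of the main links between online learning and game theory. An agent has small swap regret if it could not have gained much by replacing each of its options, throughout the play, with another one. If all players of a game achieve this, their joint play approaches the set of correlated equilibria (Foster and Vohra, 1997; Hart and Mas-Colell, 2000). A single player who achieves it cannot be exploited much beyond the Stackelberg value (Deng et al., 2019). With $m$ options and $T$ rounds of simultaneous play, swap regret $O(\sqrt{mT\log m})$ is attainable (Blum and Mansour, 2007), and the growth $\sqrt T$ is unavoidable.

Many game-solving methods, however, let two players update in turns. External regret can then be kept bounded against every opponent. This leaves open what alternation does for swap regret, where we know of no earlier bound below $\sqrt T$. The article answers this question. Writing $V(m,T)$ for the minimax alternating swap regret, we show that for every $m\ge3$ and all $T\ge T_0(m)$,

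$$
\frac1{2000}\,m^{3/2}\sqrt{\frac{\log T}{\log\log T}}\;\le\;V(m,T)\;\le\;72\,m^{3/2}\sqrt{\frac{\log T}{\log\log T}}. \tag{1}
$$

Alternation thus removes almost all dependence on the horizon, but, unlike external regret, swap regret remains unbounded. Three options are needed for this, since for $m=2$ swap regret is at most twice the positive part of external regret. The threshold $T_0(m)$ from our proofs is at least doubly exponential in $m$. We therefore also show that $V(m,T)\le3200\,m^{5/2}\sqrt{\log T}$ for all $T\ge3$.

*Related work:* Wibisono et al. (2022) obtained regret $O(T^{1/3})$ for alternating mirror descent in bilinear zero-sum games. Bounds of this order against arbitrary losses are due to Cevher et al. (2023) and Hait et al. (2025). Tao and Zheng (2026) and Zhang (2026) then showed that alternating external regret on the simplex is $\Theta(\log m)$. Small swap regret has been obtained in *self-play*, where all players run a prescribed algorithm (Chen and Peng, 2020; Anagnostides et al., 2022a,b). Those results use the slow movement of the other players, whereas our losses are arbitrary.

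Several of our tools come from earlier work. Playing a stationary distribution for the gradient of a potential is classical (Cesa-Bianchi and Lugosi, 2003). Muehlebach (2023) corrects multiplicative weights by a vector known in advance, in order to control the second-order term of the potential when losses lie in known sets. Tao and Zheng (2026) use a correction based on the previous loss vector, and our correction and the quadratic term of our potential are counterparts of their construction. The self-play papers above control stationary distributions through the Markov chain tree theorem, and Anagnostides et al. (2022b) combine it with a logarithmic barrier. Mixtures of entropy and a logarithmic barrier appear in Bubeck et al. (2018) and, for sublogarithmic swap regret in self-play, in Tsuchiya (2026).

The difficulty specific to our problem is that the correction for an option must shrink when the probability of that option shrinks. The environment can force this to happen, and the resulting cost determines both sides of (1).

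*Structure:* Sec. 2 states the problem and collects facts about stationary distributions. Sec. 3 derives the algorithm and bounds its regret under three conditions on its parameters. Sec. 4 gives two parameter choices that meet these conditions. Sec. 5 proves the lower bound, Sec. 6 discusses games, and Sec. 7 concludes.

## 2. Preliminaries

### 2.1 Problem formulation

Throughout, $m\ge3$, $T\ge3$, and $\Delta_m$ is the probability simplex. In round $t=1,\dots,T$ the agent chooses $x(t)\in\Delta_m$ as a function of the past losses. The environment then reveals $l(t)\in[0,1]^m$, which may depend on $x(t)$. After the last round the agent chooses $x(T+1)$. The loss $l(t)$ is charged to both $x(t)$ and $x(t+1)$. We define

$$
R_{ij}(t):=\sum_{s=1}^t\big(x_i(s)+x_i(s+1)\big)\big(l_i(s)-l_j(s)\big),\qquad \mathrm{Swap}:=\sum_{i=1}^m\max_{1\le j\le m}R_{ij}(T).
$$

Each maximum is nonnegative, because $R_{ii}=0$. The value $V(m,T)$ is the infimum over agents of the supremum of $\mathrm{Swap}$ over loss sequences.

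Further randomization does not help. For a fixed loss sequence, $\mathrm{Swap}$ is convex in the agent's choices, so replacing them by their means does not increase the expected regret.

It is convenient to set $l(0)=l(T+1)=0$ and $c_{ij}(t):=l_i(t)-l_j(t)\in[-1,1]$. Then

$$
R_{ij}(T)=\sum_{t=1}^{T+1}x_i(t)\,z_{ij}(t),\qquad z(t):=c(t-1)+c(t). \tag{2}
$$

### 2.2 Stationary distributions and spanning trees

Let $E$ be the set of edges $e=(i,j)$ with $i\ne j$. When $e$ and $i$ occur in the same formula, $i$ is the tail of $e$. A vector $F\in\mathbb R^E$ is a *circulation* if inflow equals outflow at every option. Equivalently, $\sum_eF_{ij}(v_i-v_j)=0$ for all $v\in\mathbb R^m$.

For weights $w\in(0,\infty)^E$, let $Z_k(w)$ be the sum of $\prod_{e\in\tau}w_e$ over all spanning trees $\tau$ directed towards $k$. We write

$$
Z:=\sum_kZ_k,\qquad \pi_k:=\frac{Z_k}Z,\qquad y_k:=\log\pi_k,\qquad \theta_e:=\log w_e,\qquad \sigma_e:=\frac{w_e}{1+w_e}.
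$$

The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that $\pi(w)$ is the unique $x\in\Delta_m$ for which $(x_iw_e)_{e\in E}$ is a circulation. Every tree has $m-1$ edges, and hence, for $\rho_->0$,

$$
\rho_-\le\frac{\omega_e}{w_e}\le\rho_+\ \text{ for all }e\quad\Longrightarrow\quad\Big(\frac{\rho_-}{\rho_+}\Big)^m\le\frac{\pi_k(\omega)}{\pi_k(w)}\le\Big(\frac{\rho_+}{\rho_-}\Big)^m. \tag{3}
$$

The derivatives $p_{k,e}:=\partial\log Z_k/\partial\theta_e$ and $p_e:=\partial\log Z/\partial\theta_e$ are probabilities that a random tree contains $e$, so they lie in $[0,1]$. We have $\partial y_k/\partial\theta_e=p_{k,e}-p_e$.

### 2.3 Estimates along curves

We call a smooth curve $s\mapsto\theta(s)$ *regular* if $|\ddot\theta_e|\le\dot\theta_e^2$ for all $e$. Along such a curve, and for a positive function $f$, we set

$$
N:=\sum_e\dot\theta_e^2,\qquad Q:=\sum_ew_e\dot\theta_e^2,\qquad \mathcal Df:=\frac{\dot f^2}f+|\ddot f|.
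$$

The following estimates are proved in App. A.

**Lemma 2.1.** *Along a regular curve:*

1. *$|\frac{d^2}{ds^2}\log Z|\le mN$.*
2. *$\mathcal D(fg)\le3f\,\mathcal Dg+3g\,\mathcal Df$ for positive $f,g$.*
3. *$\mathcal D\sigma_e\le3w_e\dot\theta_e^2$.*
4. *If $F>0$ and $|F''|\le F'\le F$, then $\mathcal D\big(F(y_k)\big)\le10mN\,F'(y_k)$.*

## 3. Decision-making with alternating losses

The classical approach turns regrets into weights, which form the gradient of a potential, and plays the stationary distribution of these weights. This removes the first-order change of the potential. The second-order changes accumulate and produce the rate $\sqrt T$. We will absorb them with a term that is concave in the most recent loss.

The agent keeps a score $r_e$ for each edge. Given $\alpha\in(0,1]$, the weight $w_e>0$ is the unique solution of

$$
r_e=w_e+\log w_e-\alpha/w_e. \tag{4}
$$

With $\kappa_e:=w_e^2+w_e+\alpha$, differentiation gives

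$$
\frac{d\theta_e}{dr_e}=\frac{w_e}{\kappa_e}\in(0,1),\qquad \frac{d^2\theta_e}{dr_e^2}=\frac{\alpha-w_e^2}{\kappa_e}\Big(\frac{d\theta_e}{dr_e}\Big)^2. \tag{5}
$$

Straight lines in $r$ are therefore regular curves in $\theta$.

The remaining parameters are a step size $\eta$, coefficients $\mu,\gamma\ge0$, and smooth positive functions $a_e(w)$, which we call *reserves*. For $c\in[-1,1]^E$ the potential is

$$
\phi(r,c):=\sum_e\Big(\frac{w_e^2}2+w_e+\mu\theta_e\Big)+\gamma\log Z+\sum_ea_e\,(1-c_e^2).
$$

Its derivative with respect to $r_e$ is

$$
g_e=\frac{w_e}{\kappa_e}\Big(w_e^2+w_e+\mu+\gamma p_e+\sum_{f\in E}(1-c_f^2)\frac{\partial a_f}{\partial\theta_e}\Big). \tag{6}
$$

The agent chooses $x$ by solving the linear system

$$
\sum_ix_i=1,\qquad \big(\eta\,x_ig_e+2a_ec_e\big)_{e\in E}\ \text{ is a circulation}. \tag{7}
$$

For $c=0$ this is the stationary distribution of $g$. The additional term is a correction against options whose last loss was large.

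> **Algorithm 1** (corrected stationary distribution)
>
> Set $r_e\leftarrow1-\alpha$ for all $e$, so that $w_e=1$. For $t=1,\dots,T+1$:
>
> 1. Compute $w$, $a$ and $g$ at $(r,c(t-1))$.
> 2. Play the solution $x(t)$ of (7) and observe $l(t)$.
> 3. Set $r_e\leftarrow r_e+\eta\,x_i(t)\,z_e(t)$ for all $e$.

Let $\mathcal W:=(0,5m]^E$. We impose three conditions.

**(A)** We have $0<\eta\le1/(100m)$, $\mu\le\alpha\le1$, and $\sum_ea_e\le1$ on $\mathcal W$. Moreover, $(\mu+\gamma/m)D\le6$, where $D:=\log\big(1+2\eta(T+1)/\alpha\big)$.

**(B)** Along every regular curve with weights in $\mathcal W$,
$$\gamma mN+4\sum_e\mathcal Da_e\le Q+\alpha N.$$

**(C)** For all $w\in\mathcal W$ and $c\in[-1,1]^E$, system (7) has a unique solution $x$, and $x\in\Delta_m$. For every $\tilde w\in\mathcal W$ with $\|\log\tilde w-\log w\|_\infty\le2\eta$, this solution satisfies
$$a_e(\tilde w)\ge4\eta^2x_i^2\,\sigma_e(\tilde w)\quad\text{for all }e.$$

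Condition (B) asks that the reserves vary slowly. Condition (C) asks that they be small enough to keep $x$ nonnegative and large enough to cover the second-order terms.

**Proposition 3.1.** *Under (A)–(C), Alg. 1 satisfies $\mathrm{Swap}\le8m^{3/2}/\eta$ for every loss sequence.*

**Proof.** We show by induction that $\phi$ never exceeds its initial value.

*Step 1: a small potential bounds the weights.* Each score changes by at most $2\eta$ per round. If $w_e\le1$, then (4) gives $\alpha/w_e\le1-r_e\le\alpha+2\eta(T+1)$. Hence $\theta_e\ge-D$ at all times, and

$$
\phi\ge\tfrac12\|w\|_2^2+\gamma\log Z(\mathbf 1)-(\mu m^2+\gamma m)D.
$$

The initial potential is at most $\frac32m(m-1)+\gamma\log Z(\mathbf 1)+1$. Whenever $\phi$ is at most this value, (A) gives $\frac12\|w\|_2^2\le\frac32m^2+6m^2$, and therefore

$$
\|w\|_2\le4m. \tag{8}
$$

*Step 2: one round does not increase the potential.* Suppose that (8) holds at the start of round $t$. Write $c=c(t-1)$, $z=z(t)$ and $x=x(t)$. For $s\in[0,1]$ define

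$$
r_e(s):=r_e+s\eta x_iz_e,\qquad \chi(s):=sz-c,\qquad h(s):=\phi\big(r(s),\chi(s)\big).
$$

The potential is even in its second argument. Thus $h(0)$ is the potential before the round and $h(1)$ is the potential after it.

The vector $\chi(s)=s\,c(t)-(1-s)\,c(t-1)$ lies in $[-1,1]^E$. By (5), each $\theta_e$ moves by at most $2\eta$, so the weights stay in $\mathcal W$.

Since $z_{ij}=v_i-v_j$ with $v=l(t-1)+l(t)$, system (7) gives

$$
\dot h(0)=\sum_e\big(\eta x_ig_e+2a_ec_e\big)z_e=0.
$$

We now bound $\ddot h$, evaluating all weights at $s$. By regularity, the first sum in $\phi$ contributes at most

$$
\sum_e(3w_e^2+2w_e+\mu)\dot\theta_e^2\le3\sum_e\kappa_e\dot\theta_e^2.
$$

By Lemma 2.1, the term $\gamma\log Z$ contributes at most $\gamma mN$. For the last sum we use $4|\dot a_ez_e|\le a_ez_e^2+4\dot a_e^2/a_e$ and obtain

$$
\frac{d^2}{ds^2}\big[a_e(1-\chi_e^2)\big]=-2a_ez_e^2-4\dot a_e\chi_ez_e+\ddot a_e(1-\chi_e^2)\le-a_ez_e^2+4\,\mathcal Da_e.
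$$

We have $Q+\alpha N\le\sum_e\kappa_e\dot\theta_e^2$, and (5) gives

$$
\kappa_e\dot\theta_e^2=\frac{w_e^2}{\kappa_e}\eta^2x_i^2z_e^2\le\sigma_e\eta^2x_i^2z_e^2.
$$

Conditions (B) and (C) therefore yield

$$
\ddot h\le4\sum_e\kappa_e\dot\theta_e^2-\sum_ea_ez_e^2\le\sum_e\big(4\eta^2x_i^2\sigma_e-a_e\big)z_e^2\le0.
$$

Hence $h(1)\le h(0)$, which completes the induction.

*Step 3: the regret.* By (2) and (4), the final scores satisfy $\eta R_e(T)=r_e-(1-\alpha)\le2w_e$. The Cauchy–Schwarz inequality and (8) give

$$
\mathrm{Swap}\le\frac2\eta\sum_i\max_{j\ne i}w_{ij}\le\frac{2\sqrt m}\eta\|w\|_2\le\frac{8m^{3/2}}\eta.\qquad\square
$$

## 4. Choosing the reserves

The next lemma reduces condition (C) to a comparison between $g$ and $w$.

**Lemma 4.1.** *Fix $w$ and $c$. Let $\eta\le1/(100m)$, $0<\rho_-\le\rho_+$ and $M\ge(\rho_+/\rho_-)^m$, and put $\delta_e:=2Ma_e/(\eta\pi_i)$. Suppose that*

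$$
\rho_-w_e\le g_e-\delta_e\le g_e+\delta_e\le\rho_+w_e\quad\text{for all }e.
$$

*Then (7) has a unique solution. It has the form $x=\pi(\omega)$ with $|\omega_e-g_e|\le\delta_e$. Moreover, $x_i\le\frac43M\pi_i(\tilde w)$ whenever $\|\log\tilde w-\log w\|_\infty\le2\eta$.*

**Proof.** On the compact convex set $X:=\{x\in\Delta_m:x_i\ge\pi_i(w)/M\text{ for all }i\}$ define

$$
\omega_e(x):=g_e+\frac{2a_ec_e}{\eta x_i}.
$$

Then $|\omega_e(x)-g_e|\le\delta_e$, so by (3) the continuous map $x\mapsto\pi(\omega(x))$ sends $X$ into itself. Brouwer's theorem gives a fixed point $x$. At this point $(x_i\omega_e(x))_e$ is a circulation, which is (7). Two applications of (3) give

$$
x_i\le M\pi_i(w)\le Me^{4\eta m}\pi_i(\tilde w)\le\tfrac43M\pi_i(\tilde w).
$$

If $u$ is the difference of two solutions, then $\sum_iu_i=0$ and $(u_ig_e)_e$ is a circulation. For small $\epsilon$, the vector $\pi(g)+\epsilon u$ is then a stationary distribution of the positive weights $g$. Hence $u=0$. $\square$

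### 4.1 A choice for every horizon

The simplest reserves are proportional to the stationary probabilities. We set

$$
\alpha=\mu=\frac1{\log T},\qquad\gamma=0,\qquad\eta=\frac1{400m\sqrt{\log T}},\qquad a_e=B\pi_i\sigma_e,
$$

where $B:=8\eta^2=\alpha/(20000m^2)$.

**Proposition 4.1.** *With these parameters, Alg. 1 satisfies $\mathrm{Swap}\le3200\,m^{5/2}\sqrt{\log T}$ for all $T\ge3$.*

**Proof.** Condition (A) holds because $\sum_ea_e\le Bm$ and $D\le2\log T$.

For (B), Lemma 2.1 with $F=\exp$ gives

$$
4\sum_e\mathcal Da_e\le12B\sum_e\big(10mN\pi_i\sigma_e+3\pi_iw_e\dot\theta_e^2\big)\le120Bm^2N+36BQ\le\alpha N+Q.
$$

For (C), we have $\sum_f|\partial a_f/\partial\theta_e|\le B(m+w_e)$. By (6),

$$
\Big|\frac{g_e}{w_e}-1\Big|\le\frac{B(m+w_e)}{\kappa_e}\le\frac{Bm}\alpha\le\frac{0.01}m.
$$

Take $M=3/2$, so that $\delta_e/w_e\le24\eta\le0.06/m$. Lemma 4.1 applies with $\rho_\pm=1\pm0.1/m$, since $(\rho_+/\rho_-)^m\le e^{0.21}<3/2$. It gives $x_i^2\le x_i\le2\pi_i(\tilde w)$, which is (C). The claim follows from Prop. 3.1. $\square$

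### 4.2 The optimal choice for long horizons

A reserve must be at least of order $\eta^2x_i^2$, and it may be as large as order $\eta x_i$. This leaves room to reduce it gradually while $x_i$ falls by a large factor. For $K>1$ let

$$
\psi(y):=\int_{\log K}^{2\log K}\frac{e^{y+u}}{1+e^{y+u}}\,du=\log\frac{1+K^2e^y}{1+Ke^y}.
$$

The integrand, as a function $F$ of $y$, satisfies $|F''|\le F'\le F$. It also lies between $\frac12\min\{1,Ke^y\}$ and $1$. Together with the closed form, this gives

$$
|\psi''|\le\psi'\le\min\{1,\psi\},\qquad \tfrac12\log K\,\min\{1,Ke^y\}\le\psi(y)\le\min\{\log K,\,K^2e^y\}. \tag{9}
$$

The function $\psi$ provides the factor $\log\log T$ in (1). To obtain the right power of $m$, we must also avoid holding a full reserve on each of the $m(m-1)$ edges. For $w\in[0,\infty)^E$ define the Laplacian by $(\mathcal Lv)_i:=\sum_jw_{ij}(v_i-v_j)$, and set

$$
G:=(I+\mathcal L)^{-1},\qquad q_e:=G_{ii}\,\sigma_e.
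$$

The following lemma is proved in App. B.

**Lemma 4.2.** *For all $w\in[0,\infty)^E$ the matrix $G$ exists, $0<G_{ii}\le1$, and $\sum_eq_e\le2m$. Moreover, for all positive weights $\omega$,*

$$
\pi_i(\omega)\le\big(1+m\|\omega-w\|_\infty\big)\,G_{ii}(w).
$$

With $\beta:=1/\log T$ and $K:=(\log T)^{1/5}$ we now choose

$$
\eta=\tfrac14\sqrt{\beta\log K},\qquad\mu=\beta,\qquad\gamma=2m\beta,\qquad\alpha=250m^2\beta,\qquad a_e=\beta\,\psi(y_i)\,q_e.
$$

**Proposition 4.2.** *For every $m\ge3$ and all sufficiently large $T$, Alg. 1 with these parameters satisfies*

$$
\mathrm{Swap}\le72\,m^{3/2}\sqrt{\frac{\log T}{\log\log T}}.
$$

**Proof.** We write $C_m$ for constants that depend only on $m$. We write $o(1)$ for quantities that vanish as $T\to\infty$ with $m$ fixed, uniformly in $w\in\mathcal W$ and $c$. In particular, $\eta$, $\alpha$ and $\beta\log K$ are $o(1)$.

*Condition (A).* By (9) and Lemma 4.2, $\sum_ea_e\le2m\beta\log K=o(1)$. Also $D=(1+o(1))\log T$, so $(\mu+\gamma/m)D=3+o(1)$.

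*Condition (B).* On the compact cube $[0,5m]^E$, the function $G_{ii}$ is smooth and positive, and it does not depend on $T$. Along a regular curve in $\mathcal W$ we have $\dot w_e^2\le5m\,w_e\dot\theta_e^2$ and $|\ddot w_e|\le2w_e\dot\theta_e^2$. The chain rule gives $\mathcal DG_{ii}\le C_mQ$, and Lemma 2.1 then gives $\mathcal Dq_e\le C_mQ$. Applying Lemma 2.1 with $F=\psi$, we obtain

$$
4\sum_e\mathcal Da_e\le12\beta\sum_e\big(10mNq_e+C_mQ\log K\big)\le240m^2\beta N+o(1)\,Q.
$$

Since $\gamma m=2m^2\beta$, condition (B) follows.

*Condition (C).* Let $k(f)$ denote the tail of $f$. Then

$$
\frac{\partial a_f}{\partial\theta_e}=\beta\psi'(y_{k(f)})\,q_f\,\big(p_{k(f),e}-p_e\big)+\beta\psi(y_{k(f)})\,w_e\frac{\partial q_f}{\partial w_e}.
$$

The last term is $o(1)\,w_e$, because $q_f$ is smooth on the cube.

The coefficients $\lambda_f:=(1-c_f^2)\beta\psi'(y_{k(f)})q_f$ are nonnegative and sum to at most $2m\beta=\gamma$. Consequently,

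$$
\gamma p_e+\sum_f\lambda_f\big(p_{k(f),e}-p_e\big)=\Big(\gamma-\sum_f\lambda_f\Big)p_e+\sum_f\lambda_f\,p_{k(f),e}\in[0,\gamma].
$$

This nonnegativity is the purpose of the term $\gamma\log Z$ in the potential. Equation (6) becomes

$$
g_e=w_e\,\frac{w_e^2+(1+o(1))w_e+\zeta_e}{w_e^2+w_e+\alpha},\qquad\beta\le\zeta_e\le\beta+\gamma\le\alpha.
$$

For large $T$ it follows that $1/(250m^2)\le g_e/w_e\le2$, and that $|g_e-w_e|=o(1)$.

Take $\rho_-=1/(300m^2)$, $\rho_+=3$ and $M=(900m^2)^m$. By (9) and $q_e\le w_e$,

$$
\frac{\delta_e}{w_e}\le\frac{2M\beta K^2}\eta=\frac{8M(\log T)^{-1/10}}{\sqrt{\log K}}=o(1).
$$

Lemma 4.1 therefore applies for large $T$ and gives $x=\pi(\omega)$.

Let $\tilde w$ be as in (C). Since eventually $K\ge\frac43M$, we have $x_i\le\min\{1,K\pi_i(\tilde w)\}$. We also have $\|\omega-\tilde w\|_\infty=o(1)$, so Lemma 4.2 gives $x_i\le2G_{ii}(\tilde w)$. We multiply these two bounds and use (9). With all quantities evaluated at $\tilde w$,

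$$
4\eta^2x_i^2\sigma_e\le8\eta^2\min\{1,K\pi_i\}\,q_e\le\frac{16\eta^2}{\log K}\,\psi(y_i)\,q_e=a_e.
$$

This proves (C). Finally, $\eta^{-2}=80\log T/\log\log T$ and $8\sqrt{80}<72$, so Prop. 3.1 gives the claim. $\square$

For both parameter choices, a round requires solving the scalar equations (4) and polynomially many further operations on real numbers. Indeed, by the matrix-tree theorem each $Z_k$ is a minor of $\mathcal L$.

## 5. A matching lower bound

Suppose that the agent is using two identical options, and the environment makes one of them worse at random. Under alternation the agent expects compensation, since the same loss is charged again after it has been seen. The environment can postpone this compensation by flipping the sign of the difference in every round, which makes $z$ vanish on the pair. Meanwhile it drives the agent to other options, and it removes the difference once the agent has left. Each such cycle acts on the pair like one round of simultaneous play.

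Each cycle needs larger loss margins than the previous one, because the agent accumulates negative regret. This limits the number of cycles. We now make the construction precise, using notation that is independent of Secs. 3 and 4.

### 5.1 The construction

Split the options into $P:=\lfloor m/3\rfloor$ pairs and $n:=m-2P$ single options $o_1,\dots,o_n$. Fix an integer $L\ge1$.

Play proceeds in *stages* $u=1,\dots,n$, and each stage consists of *cycles* $q=1,\dots,L$. A cycle has one *loading phase* for each pair, followed by one *release phase*. We number all phases consecutively by $p=1,\dots,J$, where $J:=nL(P+1)\le m^2L$. Set

$$
A_p:=J(20m)^p,\qquad b:=200m^2J,\qquad B_s:=2A_J\,b^s,\qquad H:=2B_{2L+1}.
$$

Every phase lasts $H$ rounds. During phase $p$ the losses are

$$
l_i(t)=\frac14+\frac{d_p(i)}H+\nu_i(t),
$$

and after the last phase they are zero. In cycle $q$ of stage $u$, the margins $d_p$ are as follows.

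| Phase | Pairs | $o_{u+1},\dots,o_n$ | $o_u$ | $o_1,\dots,o_{u-1}$ |
|---|---|---|---|---|
| loading of pair $\Gamma$ | $0$ on $\Gamma$, otherwise $A_p$ | $A_p$ | $B_{2q-1}$ | $B_{2L+1}$ |
| release | $B_{2q}$ | $B_{2q}$ | $0$ | $B_{2L+1}$ |

The oscillating part starts at $\nu(0)=0$ and follows $\nu(t)=-\nu(t-1)$, except in at most one *trigger* round per phase.

- In the loading phase of $\Gamma=\{i,j\}$, the trigger is the first round with $x_i(t)+x_j(t)\ge1/2$. The environment draws a fresh uniform sign $\varepsilon$ and sets $\nu_i(t)=-\nu_j(t)=\varepsilon/4$. The other coordinates follow the default rule.
- In a release phase, the trigger is the first round in which all pairs together have probability at most $1/(100J)$. The environment sets $\nu(t)=0$.

Since $0\le d_p\le H/2$ and $|\nu_i|\le1/4$, all losses lie in $[0,1]$. The next lemma, proved in App. C, shows that a good agent cannot avoid the triggers.

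**Lemma 5.1.** *Let $JH\le T$, and suppose that the agent guarantees $\mathrm{Swap}\le J$ for every loss sequence. Then, for every choice of signs, every phase contains a trigger.*

### 5.2 The resulting regret

**Proposition 5.1.** *For all $m\ge3$ and $T\ge3$,*

$$
V(m,T)\ge\frac{m^{3/2}}{600}\left\lfloor\frac{\log T}{9\,(m^2\log m+\log\log T)}\right\rfloor^{1/2}.
$$

**Proof.** Let $L$ be the integer under the square root. We may assume $L\ge1$. The construction uses

$$
JH=4J^2(20m)^Jb^{2L+1}\le(20m)^{m^2L}b^{5L}
$$

rounds. Since $20m\le m^4$ and $b\le m^9\log T$,

$$
\log(JH)\le L\,(4m^2\log m+45\log m+5\log\log T)\le\log T.
$$

Let $S:=nL$ be the total number of cycles. We show that every agent has worst-case swap regret at least $P\sqrt S/66$. This suffices, because $P\ge m/5$ and $n\ge m/3$. As $P\sqrt S/66\le J$, we may assume the hypothesis of Lemma 5.1.

Fix a pair $\{i,j\}$. Its two options always have equal margins. Its oscillating part is zero just before each of its loading triggers, by the initial condition or the preceding release. Thus $z_{ij}=\varepsilon/2$ at its loading triggers, $|z_{ij}|=1/2$ at release triggers, and $z_{ij}=0$ in all other rounds.

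Let $t_1,\dots,t_S$ be the loading triggers of the pair, with signs $\varepsilon_1,\dots,\varepsilon_S$, and put

$$
X_i:=\sum_{s=1}^Sx_i(t_s)\,\varepsilon_s,\qquad X_j:=\sum_{s=1}^Sx_j(t_s)\,\varepsilon_s.
$$

By (2), $R_{ij}(T)=X_i/2$ and $R_{ji}(T)=-X_j/2$, up to the contributions of release triggers. Summed over all pairs, the absolute values of these contributions are at most $S/(200J)\le1/400$.

The vector $x(t_s)$ is determined by the signs drawn in earlier phases. Hence $X_i$ and $X_j$ have mean zero, and

$$
\mathbb E\big[(X_i/2)^++(-X_j/2)^+\big]=\tfrac14\big(\mathbb E|X_i|+\mathbb E|X_j|\big)\ge\tfrac14\mathbb E|Y|,\qquad Y:=X_i+X_j.
$$

The variable $Y$ is a sum of $S$ random signs with predictable coefficients in $[1/2,1]$, so $\mathbb EY^2\ge S/4$. The $s$-th summand raises the fourth moment by at most $6(s-1)+1$, so $\mathbb EY^4\le3S^2$. Hölder's inequality gives

$$
\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt S}{14}.
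$$

Summing over the pairs, we conclude that

$$
\mathbb E\,\mathrm{Swap}\ge\frac{P\sqrt S}{56}-\frac1{400}\ge\frac{P\sqrt S}{66}.
$$

Some choice of signs attains at least this value. Since the agent is deterministic, that choice defines a fixed loss sequence. $\square$

For fixed $m$ and $T\to\infty$, this bound is $(1/1800-o(1))\,m^{3/2}\sqrt{\log T/\log\log T}$. Together with Prop. 4.2, this proves (1).

## 6. Applications to two-player games

Consider a finite game in which the agent has loss matrix $A\in[0,1]^{m\times m'}$. The opponent chooses $\xi(t)\in\Delta_{m'}$ after seeing $x(t)$, and $l(t)=A\xi(t)$. The joint distribution of play is

$$
\Pi:=\frac1{2T}\sum_{t=1}^T\big(x(t)+x(t+1)\big)\,\xi(t)^{\mathsf T},
$$

and it satisfies

$$
\sum_k\Pi_{ik}(A_{ik}-A_{jk})=\frac{R_{ij}(T)}{2T}. \tag{10}
$$

### 6.1 Correlated equilibria

Suppose that the opponent also has losses in $[0,1]$ and runs Alg. 1, taking as its $t$-th loss vector the one induced by $x(t+1)$. Its regret refers to the same strategy profiles as $\Pi$, except that $(x(1),\xi(1))$ is replaced by $(x(T+1),\xi(T+1))$. This changes its swap regret by at most $2$. For a fixed game, $\Pi$ is therefore an approximate correlated equilibrium with error

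$$
O\Big(\frac1T\sqrt{\frac{\log T}{\log\log T}}\Big).
$$

Each player retains its own guarantee if the other one deviates.

### 6.2 Strategic opponents

Now let the opponent act arbitrarily, with payoff matrix $U$. Let $v^*$ be the maximum of $\langle U,\Pi'\rangle$ over joint distributions $\Pi'$ for which all the left-hand sides in (10) are nonpositive. This is the opponent's Stackelberg value with ties broken in its favor.

Linear programming duality gives multipliers $\lambda_{ij}\ge0$, depending only on the game, such that

$$
2T\langle U,\Pi\rangle\le2Tv^*+\sum_{i,j}\lambda_{ij}R_{ij}(T).
$$

Since $R_{ij}(T)\le\mathrm{Swap}$, no opponent of Alg. 1 can earn more than $O(\sqrt{\log T/\log\log T})$ above $2Tv^*$ over the whole play. This conclusion needs a guarantee against arbitrary losses and does not follow from bounds for self-play.

## 7. Conclusion

We have determined the minimax swap regret of alternating play up to absolute constants, for every $m\ge3$ and all sufficiently long horizons. The rate $m^{3/2}\sqrt{\log T/\log\log T}$ reflects how often the environment can deprive the agent of the benefit of alternation. For horizons below $T_0(m)$, Props. 4.1 and 5.1 still apply but do not match in $m$, and the optimal dependence on $m$ in that range remains open.

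## References

Anagnostides, I., Daskalakis, C., Farina, G., Fishelson, M., Golowich, N., and Sandholm, T. (2022a). Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. *STOC*.

Anagnostides, I., Farina, G., Kroer, C., Lee, C.-W., Luo, H., and Sandholm, T. (2022b). Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. *NeurIPS*.

Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8.

Blum, A. and Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research*, 8.

Bubeck, S., Cohen, M.B., and Li, Y. (2018). Sparsity, variance and curvature in multi-armed bandits. *ALT*.

Cesa-Bianchi, N. and Lugosi, G. (2003). Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51.

Cevher, V., Cutkosky, A., Kavis, A., Piliouras, G., Skoulakis, S., and Viano, L. (2023). Alternation makes the adversary weaker in two-player games. *NeurIPS*.

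Chen, X. and Peng, B. (2020). Hedging in games: Faster convergence of external and swap regrets. *NeurIPS*.

Deng, Y., Schneider, J., and Sivan, B. (2019). Strategizing against no-regret learners. *NeurIPS*.

Foster, D.P. and Vohra, R.V. (1997). Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 21.

Hait, S., Li, P., Luo, H., and Zhang, M. (2025). Alternating regret for online convex optimization. *COLT*.

Hart, S. and Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68.

Muehlebach, M. (2023). Adaptive decision-making with constraints and dependent losses: Performance guarantees and applications to online and nonlinear identification. arXiv preprint.

Tao, Y. and Zheng, W. (2026). Optimal alternating regret for online learning and games. arXiv:2608.24731.

Tsuchiya, T. (2026). Sublogarithmic swap regret in multiplayer general-sum games via hybrid regularization. Preprint (cited from memory).

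Wibisono, A., Tao, M., and Piliouras, G. (2022). Alternating mirror descent for constrained min-max games. *NeurIPS*.

Zhang, M. (2026). Minimax alternating regret for the experts problem and online convex optimization. arXiv:2608.25182.

## Appendix A. Proof of Lemma 2.1

For a tree $\tau$ put $\Theta_\tau:=\sum_{e\in\tau}\theta_e$. The Cauchy–Schwarz inequality and regularity give $\dot\Theta_\tau^2\le(m-1)N$ and $|\ddot\Theta_\tau|\le N$.

Let $\Lambda$ be $\log Z$ or $\log Z_k$. Draw a tree from the corresponding family with probability proportional to $e^{\Theta_\tau}$. Then

$$
\dot\Lambda=\mathbb E\dot\Theta_\tau,\qquad\ddot\Lambda=\mathbb E\ddot\Theta_\tau+\operatorname{Var}\dot\Theta_\tau.
$$

Hence $\dot\Lambda^2\le mN$ and $|\ddot\Lambda|\le mN$, which proves part 1. It also follows that $\dot y_k^2\le4mN$ and $|\ddot y_k|\le2mN$.

For part 2, put $\Sigma:=g\dot f^2/f+f\dot g^2/g$. We have

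$$
\frac{(\dot fg+f\dot g)^2}{fg}\le2\Sigma,\qquad|\ddot fg+2\dot f\dot g+f\ddot g|\le g|\ddot f|+f|\ddot g|+\Sigma,
$$

and adding these bounds proves the claim.

If $F>0$ and $|F''|\le F'\le F$, then for any smooth function $v(s)$ the chain rule gives

$$
\mathcal D\big(F(v)\big)\le F'(v)\big(2\dot v^2+|\ddot v|\big).
$$

Taking $v=y_k$ proves part 4. For part 3, take $v=\theta_e$ and $F(v)=e^v/(1+e^v)$. This function satisfies the hypothesis, and $F'(\theta_e)\le w_e$. $\square$

## Appendix B. Proof of Lemma 4.2

The matrix $I+\mathcal L$ is strictly diagonally dominant and hence invertible. Since $\mathcal L\mathbf 1=0$, every row of $G$ sums to one. The $i$-th column $v$ of $G$ satisfies

$$
v_k+\sum_jw_{kj}(v_k-v_j)=\mathbf 1\{k=i\}\qquad\text{for all }k. \tag{11}
$$

Evaluating (11) at a minimizer of $v$ shows that $v\ge0$. As $v\ne0$, its maximum is positive. Evaluating (11) at a maximizer then shows that the maximizer is $i$. Thus $0\le G_{ji}\le G_{ii}\le1$ and $G_{ii}>0$.

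We use $\sigma_{ij}\le\min\{1,w_{ij}\}$ and (11) with $k=i$ to obtain

$$
\sum_{j\ne i}G_{ii}\sigma_{ij}\le\sum_{j\ne i}G_{ji}+\sum_{j\ne i}w_{ij}(G_{ii}-G_{ji})\le\sum_jG_{ji}+1.
$$

Summing over $i$ gives $\sum_eq_e\le2m$.

Finally, let $x=\pi(\omega)$. Multiply (11) by $x_k$ and sum over $k$. Since $(x_k\omega_{kj})$ is a circulation,

$$
x_i=\sum_kx_kv_k+\sum_{k\ne j}x_k(w_{kj}-\omega_{kj})(v_k-v_j)\le\big(1+m\|\omega-w\|_\infty\big)G_{ii}.\qquad\square
$$

## Appendix C. Proof of Lemma 5.1

Any prefix of a loss sequence can be completed by zeros. The hypothesis therefore implies that $R_{ij}(t)\le J$ for all $i,j$ and all $t\le T$.

Put $\nu_{ij}:=\nu_i-\nu_j$. The contribution of the oscillating part to $R_{ij}(t)$ is

$$
\sum_{s\le t}x_i(s)\big(\nu_{ij}(s-1)+\nu_{ij}(s)\big)+x_i(t+1)\,\nu_{ij}(t).
$$

Only trigger rounds contribute to the sum, so the expression has absolute value at most $J+\frac12\le2J$.

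Fix a phase $p$ and an option $j$ with $d_p(j)=0$. Let $\bar x_i$ be the average of $x_i(t)$ over this phase. The margins of phase $p$ contribute at least $d_p(i)\bar x_i$ to $R_{ij}$. Those of an earlier phase $p'$ contribute at least $-2\big(d_{p'}(j)-d_{p'}(i)\big)^+$. Evaluating $R_{ij}$ at the end of phase $p$, we get

$$
d_p(i)\,\bar x_i\le3J+2\Sigma_{ij},\qquad\Sigma_{ij}:=\sum_{p'<p}\big(d_{p'}(j)-d_{p'}(i)\big)^+. \tag{12}
$$

Let phase $p$ belong to cycle $q$ of stage $u$. We will use that $\sum_{p'\le J}A_{p'}\le B_0$.

**Claim 1.** *If $p$ is the loading phase of $\Gamma$, then $\bar x_i\le1/(2m)$ for all $i\notin\Gamma$.*

Take $j\in\Gamma$. There are three cases.

- *The option $i$ belongs to another pair or is one of $o_{u+1},\dots,o_n$.* Then $i$ and $j$ had equal margins in all earlier release phases. Hence $\Sigma_{ij}\le\sum_{p'<p}A_{p'}\le2A_{p-1}$, and (12) gives $\bar x_i\le7A_{p-1}/A_p=7/(20m)$.
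- *The option $i$ is $o_u$.* Loading phases contribute at most $B_0$ in total. The only release phases that contribute are the earlier ones of stage $u$. Hence $\Sigma_{ij}\le B_0+B_2+\dots+B_{2q-2}\le2B_{2q-2}$, and $\bar x_i\le7B_{2q-2}/B_{2q-1}=7/b$.
- *The option $i$ is $o_{u'}$ with $u'<u$.* Only loading phases and the release phases of stage $u'$ contribute. Hence $\Sigma_{ij}\le2B_{2L}$, and $\bar x_i\le7B_{2L}/B_{2L+1}=7/b$.

Each of these bounds is at most $1/(2m)$, which proves the claim.

**Claim 2.** *If $p$ is a release phase, then the average total probability of the pairs is at most $1/(100J)$.*

Take $j=o_u$ and let $i$ belong to a pair. Release phases do not contribute to $\Sigma_{ij}$. The loading phases of earlier stages contribute at most $B_0$. Those of stage $u$ contribute at most $P(B_1+B_3+\dots+B_{2q-1})$. Hence $\Sigma_{ij}\le2PB_{2q-1}$, and (12) gives $\bar x_i\le7P/b$. Summing over the $2P$ paired options gives $14P^2/b\le1/(100J)$, which proves the claim.

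In both kinds of phase, the trigger inequality holds on average over the phase. It therefore holds in at least one round, and the first such round is a trigger. $\square$
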